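\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\lcs}{lcs}
\DeclareMathOperator{\pred}{pred}
\newcommand{\ded}{d_{\mathrm{ed}}}
\newcommand{\dl}{d_{\mathrm{lcs}}}

\title{Optimal Learning Guarantees for Convex Surrogates\\ of the Edit Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

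\begin{abstract}
We determine how close to consistency a convex surrogate of moderate dimension can come when the task is to predict a sequence of length $n$ under the edit distance. We construct a convex surrogate of quasi-polynomial dimension whose minimization gives at most $2+\eps$ times the Bayes risk on every distribution. The factor $2$ is optimal, even for binary sequences: to improve on it, a convex surrogate with an arbitrary predictor needs dimension $\exp(n^{\Omega(1/\log\log n)})$. For the longest common subsequence loss on large alphabets we obtain the whole trade-off. At Bayes risk $\theta$ the best guarantee is $2\theta-\theta^2$, so the optimal level of consistency is $1/4$. Quadratic surrogates and conditional random fields cannot reach this optimum. Below the same dimension threshold, for every choice of scores, their risk can be close to $1$ while the Bayes risk is close to $0$.
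\end{abstract}

\section{Introduction}

A structured predictor is usually trained by minimizing a convex surrogate in place of the task loss. Ideally the surrogate is consistent, so that minimizing it also minimizes the task risk. Every finite loss has a consistent convex surrogate, but it may need as many scores as there are outputs~\cite{RA16}. Efficient consistent surrogates are known for losses with a low-rank structure, such as the Hamming loss~\cite{RAT13,OBL17}.

Struminsky, Lacoste-Julien and Osokin~\cite{SLO18} proposed to give up exact consistency and measure what is lost. For the quadratic surrogate on a given subspace of scores, they bounded both the level of inconsistency and the growth of the calibration function. Their analysis evaluates one setting at a time. It leads to two further questions. What is the best guarantee that \emph{any} convex surrogate of feasible dimension can offer for a given loss? Can the quadratic surrogate reach it if the scores are chosen well?

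We answer both questions for the edit distance, the standard loss in speech, handwriting and text recognition. Unlike the Hamming loss, it is defined by a minimization over alignments. To our knowledge, it was not known whether convex surrogates of polynomial dimension can be consistent for it up to an arbitrarily small constant level, as they can for the Jaccard loss~\cite{Zha26}.

\textbf{Contributions.} We show that there is a sharp threshold at twice the Bayes risk. A convex surrogate of quasi-polynomial dimension reaches it (Theorem~\ref{th:upper}), and no convex surrogate of dimension up to $2^{n^{1/(7\log\log n)}}$ improves on it (Theorem~\ref{th:lower}). The same obstruction applies in any dimension to Lipschitz surrogates whose normalized calibration function is not extremely small. We then show that the quadratic surrogate, with any subspace of scores below that dimension, gives essentially no guarantee (Theorem~\ref{th:moment}). Thus, for a loss in everyday use, general convex surrogates are far more powerful than quadratic ones.

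Sections~\ref{sec:notation} and~\ref{sec:calibration} introduce the setting. Section~\ref{sec:main} presents the matching bounds, and Section~\ref{sec:moment} treats the quadratic surrogate. Section~\ref{sec:discussion} discusses related works and open questions. Complete proofs are in the appendix.

\section{Notation and Preliminaries}\label{sec:notation}

Let $\Sigma$ be a finite alphabet with at least two letters, and let $n\ge2$. Labels and predictions both lie in $\cY:=\Sigma^n$. A \emph{factor} of a word is a contiguous, possibly empty, subword. We write $\lcs(u,v)$ for the length of a longest common subsequence of two words, and $\log$ for the binary logarithm.

We use two metrics on words. The Levenshtein distance $\ded(u,v)$ is the least number of insertions, deletions and substitutions that turn $u$ into $v$. Half of the distance without substitutions is
\[
\dl(u,v):=\tfrac12(|u|+|v|)-\lcs(u,v)\le\ded(u,v).
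\]
The task loss is $L(c,y):=d(c,y)/n\in[0,1]$. We call it the \emph{Levenshtein loss} if $d=\ded$ and the \emph{LCS loss} if $d=\dl$.

A \emph{convex surrogate of dimension $r$} consists of a nonempty convex set of scores $\cF\subseteq\R^r$, a function $\Phi:\cF\times\cY\to\R$ that is convex in the scores and bounded from below, and a predictor $\pred:\cF\to\cY$. The predictor is arbitrary. This includes the setting of~\cite{OBL17,SLO18}, where $\cF$ parametrizes a subspace of score vectors and the predictor takes the largest score.

The analysis is pointwise in the input features. For a conditional distribution $q$ on $\cY$, put
\[
\ell(c,q):=\E_{y\sim q}L(c,y),\qquad \ell^*(q):=\min_{c\in\cY}\ell(c,q),\qquad \phi(f,q):=\E_{y\sim q}\Phi(f,y).
\]
We call $\ell^*(q)$ the Bayes risk, and $\delta\phi(f,q):=\phi(f,q)-\inf_{f'\in\cF}\phi(f',q)$ the excess surrogate risk.

\section{Calibration Functions and Levels of Consistency}\label{sec:calibration}

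\begin{definition}[Calibration function and level of consistency, \cite{OBL17,SLO18}]
The calibration function of a surrogate is
\[
H(\eps):=\inf\bigl\{\delta\phi(f,q)\;:\;\ell(\pred(f),q)-\ell^*(q)\ge\eps\bigr\},
\]
with $\inf\emptyset=+\infty$. The surrogate is consistent up to level $\eta$ if $H(\eps)>0$ for all $\eps>\eta$.
\end{definition}

We omit a finiteness condition that~\cite{SLO18} use to exclude degenerate settings. To see how the error depends on the Bayes risk, we also record what a surrogate does on a single distribution.

\begin{definition}[Limit risk]
A word $c$ is a limit prediction at $q$ if $\inf\{\delta\phi(f,q):\pred(f)=c\}=0$. The limit risk $\ell_\Phi(q)$ is the largest value of $\ell(c,q)$ over the limit predictions at $q$. The approximation factor of the surrogate is the least $A\in[1,\infty]$ with $\ell_\Phi(q)\le A\,\ell^*(q)$ for all $q$.
\end{definition}

Limit predictions exist because $\cY$ is finite. If $\ell_\Phi(q)-\ell^*(q)\ge\eps$ for some $q$, then $H(\eps)=0$.

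\textbf{Normalizing the calibration function.} Call a surrogate \emph{$(D,M)$-regular} if $\cF$ is a compact subset of a Euclidean ball of radius $D$ and each $\Phi(\cdot,y)$ is $M$-Lipschitz. The learning guarantee of~\cite{OBL17,SLO18} asks for $4D^2M^2/\check H(\eps)^2$ stochastic gradient steps, where $\check H$ is a convex lower bound on $H$. The meaningful quantity is therefore $H(\eps)/(DM)$.

\section{The Optimal Guarantee for Convex Surrogates}\label{sec:main}

\begin{theorem}[Twice the Bayes risk in quasi-polynomial dimension]\label{th:upper}
For either loss and every $\eps\in(0,1)$, there are a convex surrogate of dimension $\exp\bigl(O(\eps^{-2}\log^4(n|\Sigma|/\eps))\bigr)$ and a number $\gamma>0$ such that, for all $q$ and $f$,
\begin{equation}\label{eq:upper}
\delta\phi(f,q)<\gamma\quad\Longrightarrow\quad \ell(\pred(f),q)\le(2+\eps)\,\ell^*(q)-\chi\,\ell^*(q)^2 .
\end{equation}
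Here $\chi=0$ for the Levenshtein loss and $\chi=1$ for the LCS loss.
\end{theorem}

An independent draw from $q$ is a prediction with expected risk at most $2\ell^*(q)$. A surrogate cannot make such a draw, since it interacts with $q$ only through expectations. The proof finds a synthetic distribution $p$ that agrees with $q$ on a small family of tests built from $p$ itself, and shows that a draw from $p$ is almost as good. We argue by induction on the length of a window. Using the triangle inequality at each of the $\log n$ scales would make the error grow with $n$. We use instead that the mean distance between two independent windows is bilinear in their laws, so its two arguments can be replaced one at a time. The factor $2$ is then paid only once, at single letters. The proof is in Appendix~\ref{app:upper}.

For the converse, put
\[
\Lambda(n):=2^{\,n^{1/(7\log\log n)}},
\]
which eventually exceeds every quasi-polynomial. For a given loss and alphabet, call a pair $(\ell_1,\ell_2)$ \emph{unavoidable} if both of the following hold for all sufficiently large $n$.
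\begin{itemize}
\item[(i)] Every convex surrogate of dimension at most $\Lambda(n)$ has a distribution $q$ with $\ell^*(q)\le\ell_1$ and $\ell_\Phi(q)\ge\ell_2$.
\item[(ii)] Every $(D,M)$-regular convex surrogate, of any dimension, has $q$ and $f$ with $\ell^*(q)\le\ell_1$, $\ell(\pred(f),q)\ge\ell_2$ and $\delta\phi(f,q)\le DM/\Lambda(n)$.
\end{itemize}

\begin{theorem}[Lower bound for all convex surrogates]\label{th:lower}
Let $\eps>0$.
\begin{itemize}
\item[(a)] For every $\theta\in(0,1)$, the pair $(\theta+\eps,\;2\theta-\theta^2-\eps)$ is unavoidable for both losses on every alphabet of size at least some $\sigma(\theta,\eps)$.
\item[(b)] There is $\eta>0$ such that $(\eta,\,(2-\eps)\eta)$ is unavoidable for the Levenshtein loss on every alphabet, including the binary one.
\end{itemize}
\end{theorem}

The proof encodes the sum-check protocol for an inner product in a pair of words. Each message of the prover becomes a short shift of a long block, so the whole interaction costs a small fraction of the length. The resulting label distributions have very different optimal predictions, and their deviations from a common reference are orthogonal. The proof is in Appendix~\ref{app:lower}.

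\begin{corollary}
Let $\exp(\log^5n)\le r(n)\le\Lambda(n)$, and consider all convex surrogates of dimension at most $r(n)$. For the Levenshtein loss on any fixed alphabet, their best approximation factor tends to $2$ as $n\to\infty$. For the LCS loss, their best level of consistency lies within $\eps$ of $1/4$ whenever the alphabet is large enough in terms of $\eps$, and $n$ is large enough.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:upper} and~\ref{th:lower}. The function $\theta-\theta^2$ has maximum $1/4$, at $\theta=1/2$.
\end{proof}

\begin{remark}
The curve $2\theta-\theta^2$ is the Cover--Hart bound~\cite{CH67} for the nearest neighbor rule with many classes. For the LCS loss on large alphabets, the best worst-case guarantee of convex surrogates in this range of dimensions is thus the guarantee of copying one random label.
\end{remark}

\begin{remark}
Part~(ii) rules out a kernel method that handles a huge dimension implicitly. For the binary Levenshtein loss there is an absolute constant $\eps_0>0$ such that every regular convex surrogate has $H(\eps_0)\le DM/\Lambda(n)$. The iteration bound of Section~\ref{sec:calibration} is then at least $\Lambda(n)^2$.
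\end{remark}

\begin{remark}\label{rem:limits}
Theorem~\ref{th:upper} is a statement about dimension. The number $\gamma$ that we obtain is extremely small, and we do not claim that the surrogate can be evaluated or optimized efficiently.
\end{remark}

\section{Bounds for the Quadratic Surrogate}\label{sec:moment}

A \emph{moment surrogate} is a convex surrogate of the form
\[
\Phi(f,y)=A(f)-\langle f,g(y)\rangle+B(y),\qquad g:\cY\to\R^r .
\]
Its excess risk depends on $q$ only through $\E_qg$. The quadratic surrogate of~\cite{OBL17,SLO18} is a multiple of $\|Ff+L(:,y)\|_2^2$ for a score matrix $F$ with $r$ columns, so it has this form. So do least squares with any encoding of the labels, and the log-loss of a conditional random field with any $r$ sufficient statistics.

\begin{theorem}[Moment surrogates are maximally inconsistent]\label{th:moment}
Let $\eps>0$, let the alphabet be large enough in terms of $\eps$, and let $n$ be sufficiently large. For either loss, every moment surrogate of dimension at most $\Lambda(n)$, with any predictor, has a distribution $q$ with
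\[
\ell^*(q)\le\eps\qquad\text{and}\qquad\ell_\Phi(q)\ge1-\eps .
\]
For the Levenshtein loss on any alphabet, the same holds with $1-\eps$ replaced by an absolute positive constant.
\end{theorem}

The proof, in Appendix~\ref{app:moment}, constructs many distributions with exactly the same moments. Each is concentrated near one word, and these words have almost nothing in common. Hence, on large alphabets, no choice of a score subspace of dimension at most $\Lambda(n)$ makes the quadratic surrogate noticeably better in the worst case than a constant prediction. On the same distributions, the surrogate of Theorem~\ref{th:upper} has limit risk at most $3\eps$.

\section{Discussion}\label{sec:discussion}

\textbf{Related works.} Ramaswamy and Agarwal~\cite{RA16} and Finocchiaro et al.~\cite{FFW21} bound the dimension of exactly consistent surrogates. We use their observation that optimal scores remain optimal on an affine set of distributions of small codimension. Inconsistent surrogates of low dimension were studied for tree losses and ranking in~\cite{SLO18} and for the 0-1 loss in~\cite{NWKF24}. The closest result is that of Zhang~\cite{Zha26}: the Jaccard loss needs exponential dimension for exact consistency, but only linear dimension at every fixed positive level. Theorem~\ref{th:lower} shows that the edit distance admits no such relaxation. The factor $2$ obtained by choosing one input string is classical for medians and multiple alignment~\cite{Gus93}; see also~\cite{CDK21}.

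Our proofs borrow several ideas. Feldman et al.~\cite{FGV17} derive limits on convex relaxations from statistical query lower bounds, and the use of orthogonality for such bounds goes back to~\cite{BFJ94}. Lemma~\ref{lem:model} is modeled on the dense model theorem~\cite{RTTV08} and uses Maurey's sampling argument~\cite{Pis81}. The multiplicative updates follow~\cite{Fel17}, and the randomly shifted rounding follows~\cite{ILPS22}.

Recursive shifts and substitution products were used by Andoni et al.~\cite{AKO10} to prove query lower bounds for the edit distance, and Lemma~\ref{lem:subst} is a variant of their substitution estimate. Shifts and Fourier analysis also underlie lower bounds on embeddings into $\ell_1$~\cite{KR06}, now sharp in the exponent~\cite{OAI26}. The proof of Theorem~\ref{th:moment} is in the same spirit. The sum-check protocol is from~\cite{LFKN92}, and its two-party form is from~\cite{AW09}. Interactive protocols were encoded in common subsequences in~\cite{AR18,CGL19}. Those reductions create a multiplicative gap in an LCS that may be a vanishing fraction of the length, whereas a level of inconsistency requires a gap proportional to the length.

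\textbf{Conclusion.} Over a wide range of dimensions, the price of convexity for the edit distance is a factor of exactly $2$. The price of using a quadratic surrogate is unbounded.

\textbf{Future work.} We do not know whether the factor $2+\eps$ can be reached in polynomial dimension, or with a normalized calibration function that is only quasi-polynomially small (Remark~\ref{rem:limits}). For the Levenshtein loss on large alphabets, our bounds place the best additive level between $1/4$ and $1/2$. It is also open whether $\Lambda(n)$ can be replaced by $\exp(n^{\Omega(1)})$.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section*{Outline}
\begin{description}
\item[Section~\ref{app:lemmas}:] Four lemmas on words, used in the lower bounds.
\item[Section~\ref{app:upper}:] Construction of the surrogate of Theorem~\ref{th:upper}.
\item[Section~\ref{app:lower}:] The lower bound for all convex surrogates.
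\item[Section~\ref{app:moment}:] The lower bound for moment surrogates.
\end{description}
We use Auerbach's lemma twice: a finite-dimensional normed space has a basis of unit vectors in which every coordinate of every vector $g$ is at most $\|g\|$ in absolute value.

\section{Technical Lemmas}\label{app:lemmas}

A \emph{substitution} replaces each letter by a word, called its block, and all blocks have the same length. An \emph{alignment} is an order-preserving matching between positions of two words. Let $u,v$ have the same length $n_0$. Their \emph{similarity} is $\lcs(u,v)/n_0$. They are \emph{$(\delta,\theta)$-close} if some alignment has at least $(1-\delta)n_0$ pairs, of which at most $\theta n_0$ join different letters. In that case $\ded(u,v)\le(\theta+2\delta)n_0$.

\begin{lemma}\label{lem:subst}
Let $S$ be a substitution with blocks of length $m$, and let $\beta,\lambda\ge0$. Suppose that $\lcs(U,V)\le\beta\min(|U|,|V|)+\lambda m$ whenever $U$ and $V$ are factors of the blocks of two different letters. Then applying $S$ increases the similarity of two words by at most $\beta+2\lambda$.
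\end{lemma}
\begin{proof}
Let $u,v$ have length $n_0$, and take a longest common subsequence of $S(u)$ and $S(v)$. The pairs $(i,j)$ such that it joins block $i$ of $S(u)$ to block $j$ of $S(v)$ form a monotone chain, so there are fewer than $2n_0$ of them. For such a pair, let $U_{ij}$ and $V_{ij}$ be the shortest factors that contain the letters so joined, and put $z_{ij}:=\min(|U_{ij}|,|V_{ij}|)/m$. The factors inside one block are disjoint, so all row and column sums of $z$ are at most $1$. By hypothesis,
\[
\lcs(S(u),S(v))\le m\Bigl(\sum\nolimits_{u_i=v_j}z_{ij}+\beta n_0+2\lambda n_0\Bigr).
\]
The sum is the weight of a fractional matching in the bipartite graph of chain pairs with $u_i=v_j$. By K\H{o}nig's theorem it is at most the size of a matching in this graph. Such a matching preserves order, so its size is at most $\lcs(u,v)$.
\end{proof}

\begin{lemma}\label{lem:alphabet}
For each $\lambda\in(0,1)$ there is $\sigma$ with the following property. Let $n$ be sufficiently large, $n_0\le n^{0.9}$ and $\log|\Gamma|\le\log^2n$. Then some map $\Gamma^{n_0}\to\{1,\dots,\sigma\}^n$ preserves $(\delta,\theta)$-closeness for all $\delta,\theta$ and increases similarities by at most $\lambda$.
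\end{lemma}
\begin{proof}
Put $\sigma:=\lceil18e^2/\lambda^2\rceil$, $m:=\lfloor n/n_0\rfloor$ and $j:=\lceil\lambda m/3\rceil$. Give each letter of $\Gamma$ an independent uniform block of length $m$. Two blocks have a common subsequence of length $j$ with probability at most $\binom mj^2\sigma^{-j}\le2^{-j}<|\Gamma|^{-2}$. Fix blocks for which this never happens. By Lemma~\ref{lem:subst}, this substitution adds at most $2\lambda/3$ to similarities. Pad to length $n$ with a fixed suffix, whose length is less than $n_0\le\lambda n/3$. Both operations preserve closeness.
\end{proof}

\begin{lemma}\label{lem:binary}
Let $S(i):=11\,0^i\,1\,0^{\sigma+1-i}\,11$ for $1\le i\le\sigma$, and let $u,v\in\{1,\dots,\sigma\}^{n'}$. Then $\ded(S(u),S(v))\ge2(n'-\lcs(u,v))$. If $u$ and $v$ are $(\delta,\theta)$-close, then $\ded(S(u),S(v))\le(2\theta+2\delta(\sigma+6))n'$.
\end{lemma}
\begin{proof}
Blocks have length $\sigma+6$, and any two differ in two positions. This gives the second claim.

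An optimal edit script cuts $S(v)$ into consecutive factors $V_j$ with $\ded(S(u),S(v))=\sum_j\ded(S(u_j),V_j)$. Suppose that the $j$-th term is at most $1$, and let $i=u_j$. The edit cannot delete or change the middle $1$ of $S(i)$, because $S(v)$ does not contain $0^{\sigma+1}$. Hence $V_j$ contains $11\,0^i\,1$ or $1\,0^{\sigma+1-i}\,11$. In $S(v)$, either pattern occurs only in a block of the letter $i$, and it includes the middle $1$ of that block. The terms of size at most $1$ therefore give a common subsequence of $u$ and $v$. All other terms are at least $2$.
\end{proof}

To get binary words of length exactly $n$, we take $n'=\lfloor n/(\sigma+6)\rfloor$ and append a common suffix. This does not change edit distances.

\begin{lemma}\label{lem:list}
Suppose that $y_1,\dots,y_P\in\Sigma^n$ have pairwise similarity at most $s$. Then the average similarity of any $c\in\Sigma^n$ to these words is at most $\sqrt{s+1/P}$.
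\end{lemma}
\begin{proof}
Let $I_t$ be the set of positions of $c$ used by a longest common subsequence with $y_t$. For $t\ne t'$ we have $|I_t\cap I_{t'}|\le\lcs(y_t,y_{t'})\le sn$. By Cauchy--Schwarz, $(\sum_t|I_t|)^2\le n\sum_{t,t'}|I_t\cap I_{t'}|\le n^2(P^2s+P)$.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Let $\cW$ be the set of words of length at most $n$, and let $\varnothing$ be the empty word. Either metric $d$ is at most $n$ on $\cW$ and satisfies $d(uu',vv')\le d(u,v)+d(u',v')$. Cutting an optimal edit script shows that for $x=x_1\cdots x_n$ and any $y$ there is a factorization
\begin{equation}\label{eq:split}
y=y^1\cdots y^n\qquad\text{with}\qquad d(x,y)=\sum\nolimits_id(x_i,y^i).
\end{equation}
For distributions $\mu,\nu$ on $\cW$ and a word $c$, we write $d(\mu,c)$ and $d(\mu,\nu)$ for expected distances, with independent draws.

A \emph{selection} of a distribution $p$ on $\cY$ is the law of a factor of $y\sim p$ whose endpoints are an arbitrary randomized function of $y$. A \emph{cut} $J$ is a triple $0\le s_0\le s_1\le s_2\le n$. It defines the factors $y^J_1$ and $y^J_2$ of $y$ on the positions $(s_0,s_1]$ and $(s_1,s_2]$, and their concatenation $y^J_0$. A \emph{random cut of $p$} is any joint law of $(y,J)$ with $y\sim p$.

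\subsection{Tests that certify a prediction}

\begin{lemma}[Dictionary]\label{lem:dict}
Fix $p$, $\lambda\in[1,2]$ and $\tau\in(0,1)$. There is a set $C\subseteq\cW$ of size polynomial in $n|\Sigma|/\tau$ with the following property. If distributions $\mu,\mu'$ on $\cW$ and $t\ge0$ satisfy $d(\mu,c)\le\lambda d(\mu',c)+t$ for all $c\in C$, then
\[
d(\mu,\omega)\le\lambda d(\mu',\omega)+t+\tau\qquad\text{for every selection $\omega$ of $p$.}
\]
\end{lemma}
\begin{proof}
By Hoeffding's inequality and a union bound over $\cW$, each function $d(\mu,\cdot)$ is uniformly within $\tau/12$ of an average of $O(n^3\tau^{-2}\log|\Sigma|)$ functions $d(u,\cdot)$, $u\in\cW$. So the class of all functions $g=d(\mu,\cdot)-\lambda d(\mu',\cdot)$ has a uniform $\tau/4$-net $\mathcal N$ with $\log|\mathcal N|$ polynomial in $n|\Sigma|/\tau$.

Let $g^+(y)$ be the maximum of $g$ over the factors of $y$. Put $\zeta:=\tau/(2n)$ and draw $s:=\lfloor\zeta^{-1}\ln|\mathcal N|\rfloor+1$ independent samples from $p$. Call $g\in\mathcal N$ bad if the words on which $g^+$ exceeds its sample maximum have $p$-mass greater than $\zeta$. A fixed $g$ is bad with probability at most $(1-\zeta)^s<1/|\mathcal N|$. Fix samples for which no $g$ is bad, and let $C$ consist of all their factors.

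If a function $g$ of the class is at most $t$ on $C$, then $g^+\le t+\tau/2$ outside a set of mass $\zeta$. Since $g\le n$, we get $\E_\omega g\le\E_pg^+\le t+\tau/2+\zeta n=t+\tau$.
\end{proof}

\begin{lemma}[Transfer of cuts]\label{lem:model}
Let $C\subseteq\cW$ be nonempty, $\delta\in(0,1)$ and $0<\tau\le\delta/4$. There is a family $\cT$ of functions $\cY\to[-1,1]$, with
\[
\log|\cT|=O\bigl(\delta^{-2}\log n\,\log(2|C|)+\log(n/\tau)\bigr),
\]
that has the following property. Suppose that $|\E_pg-\E_qg|\le\tau/(2n)$ for all $g\in\cT$. Let a random cut of $q$ have factor laws $\nu_0,\nu_1,\nu_2$. Then some random cut of $p$ has factor laws $\mu_0,\mu_1,\mu_2$ with
\[
|d(\mu_i,c)-d(\nu_i,c)|\le\delta\,d(\nu_i,c)+\tau\qquad(i=0,1,2,\ c\in C).
\]
\end{lemma}
\begin{proof}
Given anchors $a_0,a_1,a_2\in C$, define functions of $(y,J)$ by
\[
u_i:=d(y_i^J,a_i)\in[0,n],\qquad v_{i,c}:=\frac{d(y^J_i,c)-d(y^J_i,a_i)}{d(c,a_i)}\in[-1,1],
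\]
with $v_{i,a_i}:=0$. Put $m:=\lceil128\,\delta^{-2}\ln(2(n+1)^3)\rceil$. Let $\cT$ consist of the functions
\[
y\mapsto\frac1n\max_J\Bigl(\sum\nolimits_i\alpha_iu_i+b\,\bar v\Bigr).
\]
Here the anchors are arbitrary, $\bar v$ is an average of $m$ functions $\pm v_{i,c}$, and $\alpha_0,\alpha_1,\alpha_2,b$ are multiples of $\tau/(16n)$ whose absolute values sum to at most $1$. This family has the stated size.

Now let $a_i$ minimize $d(\nu_i,\cdot)$ over $C$. The triangle inequality gives $d(c,a_i)\le2d(\nu_i,c)$ for $c\in C$. It therefore suffices to find a random cut of $p$ that matches the expectation of each $u_i$ within $\tau$ and of each $v_{i,c}$ within $\delta/2$.

The expectation vectors of the random cuts of $p$ form a compact convex set. Suppose that it misses the required box. Separation gives $F=\sum\alpha_iu_i+\sum\beta_{i,c}v_{i,c}$, with $\|\alpha\|_1+\|\beta\|_1=1$, such that
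\[
\E_q\max_JF-\E_p\max_JF>\tau\|\alpha\|_1+\tfrac\delta2\|\beta\|_1 .
\]
Sample $m$ indices $(i,c)$ with probabilities proportional to $|\beta_{i,c}|$, and let $\bar v$ be the average of the corresponding $\operatorname{sign}(\beta_{i,c})v_{i,c}$. If $\beta=0$, take $\bar v=0$. Put $\tilde F:=\sum\alpha_iu_i+\|\beta\|_1\bar v$. There are at most $(n+1)^3$ cuts, so for each $y$ the maximal inequality for sub-Gaussian variables gives
\[
\E\max_J|F-\tilde F|\le\|\beta\|_1\sqrt{2\ln(2(n+1)^3)/m}\le\tfrac\delta8\|\beta\|_1 .
\]
For some sample, then,
\[
\E_q\max_J\tilde F-\E_p\max_J\tilde F>\tau\|\alpha\|_1+\tfrac\delta4\|\beta\|_1\ge\tau .
\]
Rounding the four coefficients toward zero changes $\tilde F$ by at most $\tau/4$. This gives $g\in\cT$ with $\E_qg-\E_pg>\tau/(2n)$, a contradiction.
\end{proof}

Now fix
\[
h:=\lceil\log n\rceil,\qquad\delta:=\frac{\eps}{100h},\qquad\tau:=\frac{\eps}{1000n},\qquad\lambda:=\frac{1+\delta}{1-\delta},\qquad\kappa:=\frac\tau{2n}.
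\]
For each $p$, choose a Bayes prediction $c_p$. Take the dictionary $C$ of Lemma~\ref{lem:dict} and add to it $c_p$, the empty word and all letters. Let $\cT_p$ consist of the family of Lemma~\ref{lem:model} for this $C$ and the functions $d(\cdot,c)/n$, $c\in C$. Then $\log|\cT_p|=O(\eps^{-2}\log^4(n|\Sigma|/\eps))$.

\begin{lemma}[Certification]\label{lem:certify}
If $|\E_pg-\E_qg|\le\kappa$ for all $g\in\cT_p$, then $\ell(c_p,q)\le(2+\eps)\ell^*(q)-\chi\ell^*(q)^2$.
\end{lemma}
\begin{proof}
Let $x$ be a Bayes prediction for $q$, write $\ell^*=\ell^*(q)$, and fix a factorization~\eqref{eq:split} for each $y$. Split $\{1,\dots,n\}$ recursively into a binary tree of intervals of height $h$. For a node $W$, let $\nu_W$ be the law of the concatenation of the $y^i$, $i\in W$, when $y\sim q$. Call a selection $\mu$ of $p$ a \emph{model of $W$} if
\[
|d(\mu,c)-d(\nu_W,c)|\le\delta\,d(\nu_W,c)+\tau\qquad\text{for all }c\in C .
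\]
The distribution $p$ is a model of the root, and every node has a model by Lemma~\ref{lem:model}. Let $V_W$ be the supremum of $d(\mu,\mu)$ over the models of $W$.

\emph{Internal nodes.} Any two models $\mu,\mu'$ of $W$ satisfy $d(\mu,c)\le\lambda d(\mu',c)+3\tau$ on $C$. Apply Lemma~\ref{lem:dict} with $\omega=\mu$ and then with $\omega=\mu'$. Since $d$ is symmetric,
\begin{equation}\label{eq:swap}
d(\mu,\mu)\le\lambda d(\mu',\mu)+4\tau\le\lambda^2d(\mu',\mu')+12\tau .
\end{equation}
Let $W$ have children $W_1,W_2$. Lemma~\ref{lem:model} gives models $\mu_0,\mu_1,\mu_2$ of $W,W_1,W_2$ that come from a single random cut. Subadditivity under concatenation gives $d(\mu_0,\mu_0)\le d(\mu_1,\mu_1)+d(\mu_2,\mu_2)$. Taking $\mu'=\mu_0$ in~\eqref{eq:swap}, we obtain $V_W\le\lambda^2(V_{W_1}+V_{W_2})+12\tau$. Hence
\begin{equation}\label{eq:tree}
d(p,p)\le\lambda^{2h}\Bigl(\sum\nolimits_iV_{\{i\}}+12n\tau\Bigr).
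\end{equation}

\emph{Leaves.} Write $\nu_i:=\nu_{\{i\}}$, and let $\mu_i$ be any model of the leaf $\{i\}$. By~\eqref{eq:split} we have $\sum_id(\nu_i,x_i)=n\ell^*$, so
\[
\sum\nolimits_i2d(\mu_i,x_i)\le2(1+\delta)n\ell^*+2n\tau .
\]
The triangle inequality gives $d(\mu_i,\mu_i)\le2d(\mu_i,x_i)$.

For $d=\dl$ we can do better. The probability that a word drawn from $\mu$ does not contain $x_i$ is $e_i(\mu):=d(\mu,x_i)-d(\mu,\varnothing)+\frac12$. Two words that contain $x_i$ have a common letter, so
\[
d(\mu,\mu)\le\E_{u\sim\mu}|u|-(1-e_i(\mu))^2=2d(\mu,x_i)-e_i(\mu)^2 .
\]
Since $\sum_id(\nu_i,\varnothing)=n/2$, we have $\sum_ie_i(\nu_i)=n\ell^*$. The definition of a model then gives $\sum_ie_i(\mu_i)\ge n(\ell^*-\frac32\delta-2\tau)\ge n(\ell^*-2\delta)$. Using $e^2\ge2\ell^*e-(\ell^*)^2$, we get $\sum_ie_i(\mu_i)^2\ge n((\ell^*)^2-4\delta\ell^*)$.

For both losses, therefore, $\sum_iV_{\{i\}}\le n\bigl((2+6\delta)\ell^*-\chi(\ell^*)^2+2\tau\bigr)$.

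\emph{Conclusion.} We have $d(q,c_p)\le d(p,c_p)+\tau\le d(p,p)+\tau$ and $\lambda^{2h}\le1+\eps/20$. By~\eqref{eq:tree},
\[
\ell(c_p,q)\le\lambda^{2h}\bigl((2+6\delta)\ell^*-\chi(\ell^*)^2+15\tau\bigr)\le\Bigl(2+\frac\eps2\Bigr)\ell^*-\chi(\ell^*)^2+\frac\eps{16n}.
\]
This proves the claim if $\ell^*\ge1/(8n)$. Otherwise $d(q,x)$ and $d(q,c_p)$ are both less than $1/2$. Distinct words of length $n$ are at distance at least $1$, so $x$ and $c_p$ both have $q$-probability greater than $1/2$. Then $c_p=x$, and the claim holds as well.
\end{proof}

\subsection{From tests to a convex surrogate}

A \emph{query} is a function $g:\cY\to[-1,1]$. An answer has \emph{accuracy} $\kappa'$ if it is within $\kappa'$ of $\E_qg$. The following deterministic procedure uses answers of accuracy $\kappa/4$.

Start with the uniform distribution $p$ and ask all queries in $\cT_p$. If every answer is within $\kappa/2$ of the expectation under $p$, output $c_p$; Lemma~\ref{lem:certify} then applies. Otherwise the answers identify $g\in\pm\cT_p$ with $\E_qg-\E_pg\ge\kappa/4$. Replace $p$ by the distribution proportional to $p\,e^{\kappa g/4}$ and repeat.

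By Hoeffding's lemma, each update decreases $\mathrm{KL}(q\|p)$ by at least $(\kappa/4)^2/2$. The initial divergence is at most $n\ln|\Sigma|$. So the procedure asks at most $(1+32\kappa^{-2}n\ln|\Sigma|)\max_p|\cT_p|$ queries, and its output satisfies the bound in~\eqref{eq:upper}. The next lemma therefore completes the proof of Theorem~\ref{th:upper}.

\begin{lemma}\label{lem:convex}
Let a deterministic procedure ask $T$ adaptive queries and output a prediction, and let $\kappa'\in(0,1)$. There are a convex surrogate of dimension polynomial in $T$, $1/\kappa'$ and $\log|\cY|$, and a number $\gamma>0$, with the following property. Whenever $\delta\phi(f,q)<\gamma$, the word $\pred(f)$ is the output of the procedure on some sequence of answers of accuracy $\kappa'$.
\end{lemma}
\begin{proof}
\emph{Rounded runs.} Put $s:=\kappa'/(14T+1)$. For $\omega\in\{0,\dots,14T-1\}^T$, the \emph{run $\omega$} rounds the $t$-th answer down to the grid $s(\omega_t+14T\Z)$ before passing it to the procedure. All rounded answers are multiples of $s$ in $[-2,1]$. So the set $\mathcal G$ of queries that can occur has $\log|\mathcal G|=O(T\log(1/s))$. By sampling, every $q$ is within $s$, on all of $\mathcal G$, of an empirical distribution $q'$ on $O(s^{-2}T\log(1/s))$ points.

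Call $\omega$ \emph{safe} for $q'$ if, when the run is given exact expectations under $q'$, each of them is more than $3s$ from its grid. The $t$-th query does not depend on $\omega_t$, and at most $7$ values of $\omega_t$ are unsafe for it. A uniform $\omega$ is thus safe with probability at least $1/2$. By a union bound, some list of $R=O(s^{-2}T\log(1/s)\log|\cY|)$ runs contains a safe run for every $q'$.

\emph{Scores and predictor.} Let $\cF:=[-1,1]^{RT}$, with one block of $T$ consecutive coordinates for each run in the list. Each coordinate stands for an unrounded answer. Call it \emph{clear} if it is at least $s$ from its grid. For each coordinate $j$, choose a function $g_j(f_{<j},y)\in[-1,1]$, smooth in $f_{<j}$, that equals the next query of the run whenever the earlier coordinates of the block are clear. This is possible by using bump functions, because the clear histories form finitely many disjoint closed boxes, on each of which the query is fixed. Let $\pred(f)$ be the output of the first run whose block is entirely clear, and let it be arbitrary if there is none.

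Suppose that
\begin{equation}\label{eq:fixed}
|f_j-\E_qg_j(f_{<j},y)|\le s\qquad\text{for all }j .
\end{equation}
Then every clear block passes answers of accuracy $s+14Ts=\kappa'$ to the procedure. Moreover, the block of a run that is safe for $q'$ is clear. Indeed, by induction each of its coordinates is within $2s$ of the exact expectation under $q'$, so it is clear and is rounded in the same way. It remains to enforce~\eqref{eq:fixed}.

\emph{The surrogate.} Put
\[
\Phi(f,y):=\sum\nolimits_{j=1}^{RT}w_j\bigl(f_j-g_j(f_{<j},y)\bigr)^2,\qquad w_1=1,\quad0<w_j\le w_{j-1}s^2/16 .
\]
We choose the weights in turn so that, for every $y$, the sum of the first $j$ terms has a positive definite Hessian on $[-1,1]^j$. This Hessian has the form
\[
\begin{pmatrix}A+O(w_j)&O(w_j)\\O(w_j)&2w_j\end{pmatrix},
\]
where $A$ is uniformly positive definite by induction and compactness. The Schur complement of the last entry is $A+O(w_j)$, so any sufficiently small $w_j$ works. Thus $\Phi$ is convex.

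Let $\Delta$ be the left-hand side of~\eqref{eq:fixed}, and replace $f_j$ by $\E_qg_j(f_{<j},y)$. In $\phi(f,q)$, this leaves the earlier terms unchanged and lowers the $j$-th by $w_j\Delta^2$. It raises the later terms by at most $4\sum_{i>j}w_i\le w_js^2/2$. Hence $\delta\phi(f,q)\ge w_j(\Delta^2-s^2/2)$, and we may take $\gamma:=w_{RT}s^2/2$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Fix a small constant $\delta>0$ and a rational $\theta\in(0,1)$. Put $k:=\lfloor\log n/(6\log\log n)\rfloor$ and $K:=2^k$, so that $K/\log\Lambda(n)\to\infty$. Let $\F$ be a field of prime order $P\in[k/\delta,2k/\delta]$.

\subsection{Encoding an inner product in two words}\label{app:words}

\begin{lemma}\label{lem:words}
For large $n$ there are words $x_a$ and $y_{b,t}$, for $a,b\in\F^K$ and $t\in\F$, of a common length at most $n^{0.9}$ over an alphabet of size $n^{O(1)}$, such that:
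\begin{itemize}
\item $x_a$ and $y_{b,t}$ are $(4\delta,\theta)$-close if $t=\langle a,b\rangle$;
\item $y_{b,t}$ and $y_{b,t'}$ have similarity at most $(1-\theta)^4+8\delta$ if $t\ne t'$.
\end{itemize}
\end{lemma}
\begin{proof}
We first build words $X(t)$, $t\in\F$, that do not depend on $a$ or $b$. Their letters are pairs $(h,v)$ of a \emph{context} $h$ and a \emph{value} $v$ in an abelian group $G_h$. In the analysis, each context has an \emph{offset} $o_h\in G_h$, which does depend on $a$ and $b$. The \emph{partner} of $(h,v)$ is $(h,v+o_h)$.

Initially $X(t)$ is the single letter $(\varnothing,t)$, and $o_\varnothing=\langle a,b\rangle$. We apply substitutions and track two quantities, both initially zero. One is the largest similarity of $X(t)$ and $X(t')$ for $t\ne t'$. The other is the \emph{defect}: the fraction of positions left out by an alignment that joins letters of $X(0)$ to their partners in $X(\langle a,b\rangle)$. We use two kinds of substitution.

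\emph{Lifting.} Take a surjective homomorphism $\pi:W\to G_h$, generators $z_1,\dots,z_e$ of its kernel, and a preimage $\hat v$ of each $v\in G_h$. Replace $(h,v)$ by the letters
\[
\Bigl(h,\ \hat v+\sum\nolimits_ij_iz_i\Bigr),\qquad j\in\{0,\dots,R-1\}^e,
\]
in lexicographic order. Blocks of different letters share no letter, so by Lemma~\ref{lem:subst} similarities do not increase.

The new offset may be any $w\in W$ with $\pi(w)=o_h$. Suppose that for every $v$ we can write $\hat v+w-\widehat{v+o_h}=\sum_ic_iz_i$ with integers $0\le c_i\le c_{\max}$. Join position $j$ in the block of $(h,v)$ to position $j+c$ in the block of its partner, whenever that position exists. This preserves order, and the joined values differ by $w$. The defect grows by at most $e\,c_{\max}/R$.

\emph{Checking.} Take homomorphisms $\pi_1,\dots,\pi_B$ defined on $W$, and replace $(h,v)$ by the letters $((h,i),\pi_i(v))$, $i=1,\dots,B$. The new offsets are $\pi_i(w)$, so the defect does not grow. If any two different values that occur agree under at most $\lambda B$ of the maps, then similarities grow by at most $2\lambda$, by Lemma~\ref{lem:subst}.

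\emph{Stage 1: sum-check.} Index $a$ and $b$ by $\{0,1\}^k$, and let $\tilde a,\tilde b:\F^k\to\F$ be their multilinear extensions. After $j$ rounds the contexts are $h\in\F^j$, with $G_h=\F$ and
\[
o_h=\sum\nolimits_{u\in\{0,1\}^{k-j}}\tilde a(h,u)\,\tilde b(h,u).
\]
In the next round, lift to the space $W$ of polynomials of degree at most $2$ over $\F$, with
\[
\pi(v)=v(0)+v(1),\qquad w(\xi)=\sum\nolimits_{u\in\{0,1\}^{k-j-1}}\tilde a(h,\xi,u)\,\tilde b(h,\xi,u),
\]
and with $e=2$, $c_{\max}=P$, $R=P^2$. Then check with the $P$ evaluation maps, for which $\lambda=2/P$. After $k$ rounds the length is $P^{5k}$, the defect is at most $2\delta$, and the similarities are at most $4\delta$. Each offset is now a single product $\alpha\beta$, where $\alpha=\tilde a(h)$ and $\beta=\tilde b(h)$.

\emph{Stage 2: smaller moduli.} Represent elements of $\F$, including $\alpha$ and $\beta$, by integers in $[0,P)$. Lift to $W=\Z$, where $\pi$ is reduction modulo $P$, $z_1=P$, and $w$ is the integer product $\alpha\beta$. Here $c_{\max}=P$ and $R=P^2$, and the values lie in $[0,P^3)$. Check with the reductions modulo the first $B=\lceil3\delta^{-1}\log P\rceil$ primes. A nonzero difference of values has at most $3\log P$ prime divisors, so $\lambda=\delta$. The largest prime used is $Q=O(B\log B)$.

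\emph{Stage 3: matrices.} Consider a context with prime modulus $m$, and reduce $\alpha$ and $\beta$ modulo $m$. Lift to the space $W$ of matrices $(v_{ij})_{0\le i,j<Q}$ over $\Z/m\Z$, with $\pi(v)=\sum_{i,j}ij\,v_{ij}$. Let $w$ be the matrix with a single $1$, at $(\alpha,\beta)$. Here $e=Q^2-1$, $c_{\max}=Q$ and $R=\lceil Q^3/\delta\rceil$. This completes $X(t)$. The defect is at most $4\delta$, and the similarities are at most $6\delta$.

\emph{Stage 4: the inputs.} List subsets $T_1,\dots,T_I$ of the $Q^2$ entries, with repetitions, so that a uniform member of the list contains each entry independently with probability $\theta$. Since $\theta$ is rational, $I=2^{O(Q^2)}$ suffices. Let $\mathrm{row}(v)$ and $\mathrm{col}(v)$ be the vectors of row and column sums of $v$, and let $\mathbf e_\alpha,\mathbf e_\beta$ be unit vectors. Define two substitutions by
\begin{align*}
S_a(h,v)&:=\bigl(h,\ i,\ v|_{T_i},\ \mathrm{row}(v)+\mathbf e_\alpha,\ \mathrm{col}(v)\bigr)_{i=1}^I,\\
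S'_b(h,v)&:=\bigl(h,\ i,\ v|_{T_i},\ \mathrm{row}(v),\ \mathrm{col}(v)-\mathbf e_\beta\bigr)_{i=1}^I,
\end{align*}
where each sequence is repeated $\lceil1/\delta\rceil$ times. The first depends only on $a$, and the second only on $b$. Put $x_a:=S_a(X(0))$ and $y_{b,t}:=S'_b(X(t))$.

The blocks $S_a(h,v)$ and $S'_b(h,v+w)$ differ exactly at the indices with $(\alpha,\beta)\in T_i$. These form a fraction $\theta$ of the positions, which proves the first claim.

For the second claim, note that blocks with different contexts share no letter. For $v\ne v'$, the blocks $S'_b(h,v)$ and $S'_b(h,v')$ share their letter of index $i$ only if $v-v'$ has zero row and column sums and vanishes on $T_i$. A nonzero matrix with zero row and column sums has at least four nonzero entries. So at most a fraction $(1-\theta)^4$ of the indices are shared. By periodicity, a factor $U$ of either block contains at most $(1-\theta)^4|U|+I$ shared letters. Lemma~\ref{lem:subst} now shows that similarities grow by at most $(1-\theta)^4+2\delta$.

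Finally, $P\le\log n$ for large $n$, so $P^{5k}\le n^{5/6}$. Stages 2--4 multiply the length by $\exp((\log\log n)^{O(1)})$, and each letter is described by $O(\log n)$ bits.
\end{proof}

We now turn these into words of $\cY$, with the same names, such that for constants $\ell_1,\ell_2$,
\begin{equation}\label{eq:hard}
L(x_a,y_{b,\langle a,b\rangle})\le\ell_1,\qquad\frac1P\sum\nolimits_tL(c,y_{b,t})\ge\ell_2\qquad\text{for all }a,b\text{ and all }c\in\cY .
\end{equation}

For part (a), apply Lemma~\ref{lem:alphabet} with $\lambda=\delta$, and then Lemma~\ref{lem:list}. For both losses we obtain~\eqref{eq:hard} with $\ell_1=\theta+8\delta$ and $\ell_2=1-\sqrt{(1-\theta)^4+10\delta}$. These tend to $\theta$ and $2\theta-\theta^2$ as $\delta\to0$. Rational values of $\theta$ suffice by continuity.

For part (b), apply Lemma~\ref{lem:alphabet} with a parameter $\lambda$ and target length $n'=\lfloor n/(\sigma+6)\rfloor$. This is allowed because the words have length $n^{5/6+o(1)}$. Then apply Lemma~\ref{lem:binary}. By the triangle inequality, the average distance from $c$ to the words $y_{b,t}$ is at least half of their least pairwise distance. For large $n$ we obtain~\eqref{eq:hard} with
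\[
\ell_1=\frac{2\theta}{\sigma+6}+8\delta,\qquad\ell_2=\frac{1-(1-\theta)^4-9\delta-\lambda}{\sigma+6}.
\]
Choose $\theta$ small, then $\lambda$ small (which fixes $\sigma$), and then $\delta$ small. The ratio $\ell_2/\ell_1$ comes arbitrarily close to $2$.

The next lemma therefore completes the proof of Theorem~\ref{th:lower}.

\subsection{From words to surrogates}

\begin{lemma}
If~\eqref{eq:hard} holds for all large $n$, then $(\ell_1+\eps,\ell_2-\eps)$ is unavoidable for every $\eps\in(0,1)$.
\end{lemma}
\begin{proof}
Let $\Omega:=\F^K\times\F$. We identify a distribution on $\Omega$ with its image under $\omega\mapsto y_\omega$. Let $p$ be uniform on $\Omega$, and write $\E$ for $\E_p$. By~\eqref{eq:hard}, $\ell(c,p)\ge\ell_2$ for every $c$.

The events $E_a:=\{(b,t):t=\langle a,b\rangle\}$ have probability $1/P$ and are pairwise independent. So the functions $\psi_a:=P\one_{E_a}-1$ are orthogonal, with $\E\psi_a^2\le P$. By Bessel's inequality, every vector-valued function $g$ on $\Omega$ satisfies
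\begin{equation}\label{eq:bessel}
P^{-K}\sum\nolimits_a\|\E\,\psi_ag\|_2^2\le P^{1-K}\,\E\|g\|_2^2 .
\end{equation}

\emph{Property (i).} We use~\cite[Theorem 16.4]{Roc70}: if the domains of finitely many proper convex functions on $\R^r$ have a common relative interior point, then the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained. Apply this at the origin to the functions $\Phi(\cdot,y_\omega)$, extended by $+\infty$ outside $\cF$. We get vectors $g_\omega\in\R^r$ and numbers $c_\omega$ with
\[
\Phi(f,y_\omega)\ge c_\omega+\langle g_\omega,f\rangle\ \text{ on }\cF,\qquad\E g_\omega=0,\qquad\E c_\omega=\inf\phi(\cdot,p).
\]
Every distribution $q$ on $\Omega$ with $\E_qg_\omega=0$ then satisfies
\[
\delta\phi(f,q)\le\E_q\bigl[\Phi(f,y_\omega)-c_\omega-\langle g_\omega,f\rangle\bigr]\le|\Omega|\,\delta\phi(f,p).
\]
So a limit prediction $\hat c$ at $p$ is also a limit prediction at $q$.

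Let $G$ be the space of functions on $\Omega$ spanned by the coordinates of $g_\omega$ and by $L(\hat c,y_\omega)-\ell(\hat c,p)$. It has dimension $r'\le r+1$, and its elements have mean zero. Every $q$ that annihilates $G$ has $\ell_\Phi(q)\ge\ell(\hat c,p)\ge\ell_2$. It suffices to find such a $q$ with $q(E_a)\ge1-\eps$ for some $a$, because then $\ell(x_a,q)\le\ell_1+\eps$.

Suppose that there is none. By linear programming duality, for each $a$ there is $u_a\in G$ with $u_a\ge\one_{E_a}-1+\eps$. Since $u_a\ge-1$ and $\E u_a=0$, we have $\E|u_a|\le2$. Take an Auerbach basis $e_1,\dots,e_{r'}$ of $G$ for the $L_1(p)$ norm. Put $\zeta:=\eps/(4P)$ and $Z:=\{\omega:\sum_i|e_i(\omega)|\le r'/\zeta\}$. By Markov's inequality, $p(\Omega\setminus Z)\le\zeta$. Hence
\[
\E\,\psi_au_a\one_Z=P\,\E\,u_a\one_{E_a\cap Z}+\E\,u_a\one_{\Omega\setminus Z}\ge\eps(1-P\zeta)-\zeta\ge\eps/2 .
\]
The coordinates of $u_a$ are at most $2$ in absolute value, so $\sum_i|\E\,\psi_ae_i\one_Z|\ge\eps/4$ for every $a$. On the other hand, $\E(e_i\one_Z)^2\le r'/\zeta$. Averaging over $a$ and using~\eqref{eq:bessel}, we get
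\[
\eps/4\le r'\sqrt{P^{1-K}r'/\zeta},\qquad\text{that is,}\qquad(r')^3\ge\eps^3P^{K-2}/64 .
\]
For large $n$ this contradicts $r\le\Lambda(n)$.

\emph{Property (ii).} Extend each $\Phi(\cdot,y)$ to a convex $M$-Lipschitz function on $\R^r$, and let $f$ minimize $\phi(\cdot,p)$ over $\cF$. There are subgradients $g_\omega$ of $\Phi(\cdot,y_\omega)$ at $f$, of norm at most $M$, with $\langle\E g_\omega,f'-f\rangle\ge0$ for all $f'\in\cF$. Let $q_a$ be uniform on $E_a$. Its density with respect to $p$ is $1+\psi_a$, so
\[
\delta\phi(f,q_a)\le2D\,\|\E\,\psi_ag_\omega\|_2,\qquad\ell(\pred(f),q_a)\ge\ell_2-|\E\,\psi_aL(\pred(f),y_\omega)| .
\]
Apply~\eqref{eq:bessel} to the vector $(g_\omega/M,\ L(\pred(f),y_\omega))$. For some $a$, both $\|\E\,\psi_ag_\omega\|_2/M$ and $|\E\,\psi_aL(\pred(f),y_\omega)|$ are at most $\sqrt{2P^{1-K}}$. For large $n$ this is less than both $\eps$ and $1/(2\Lambda(n))$. Since $\ell^*(q_a)\le\ell_1$, property~(ii) follows.
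\end{proof}

\section{Proof of Theorem~\ref{th:moment}}\label{app:moment}

Keep the parameters of Appendix~\ref{app:lower}, and let $X(t)$ now denote the words at the end of Stage~1. Their letters are pairs $(h,v)\in\F^k\times\F$, and all contexts occur equally often.

\emph{Strategies.} A \emph{strategy for $t\in\F$} is a family of offsets $o_h\in\F$, for $h\in\F^j$ and $0\le j\le k$, with $o_\varnothing=t$ and the following property. For every $h$ of length less than $k$, the map $i\mapsto o_{(h,i)}$ is a polynomial $w$ of degree at most $2$ with $w(0)+w(1)=o_h$. The bound on the defect in Stage~1 used only this property.

Let $V:=\F^{\F^k}$, and let $V_t\subseteq V$ be the set of leaf vectors $(o_h)_{h\in\F^k}$ of the strategies for $t$. The set $V_0$ is a subspace, and each $V_t$ is a coset of it.

We claim that for every $t$ and every set of fewer than $2^k$ leaves, some element of $V_t$ vanishes on that set. This is clear for $k=0$. For $k\ge1$, at most one child of the root has $2^{k-1}$ or more of these leaves below it. Call it $i_0$, choosing any child if there is none. By interpolation, choose $w$ with $w(0)+w(1)=t$ and $w(i_0)=0$. Use the zero strategy below $i_0$, and use induction below the other children.

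\emph{Distributions.} For $z\in V$, obtain $X_z(t)$ from $X(t)$ by renaming each letter $(h,v)$ as $(h,v+z_h)$. For fixed $z$, these words have pairwise similarity at most $4\delta$. Let $o\in V_t$, and let $e\in V$ have a fraction $\theta$ of nonzero coordinates. The alignment of partners shows that $X_{z+o+e}(0)$ and $X_z(t)$ are $(2\delta,\theta)$-close.

Apply Lemma~\ref{lem:alphabet} with $\lambda=\delta$, and call the resulting words $x_{z,t}\in\cY$. We identify a distribution on $V$ with its image under $z\mapsto x_{z,0}$. Let $o$ be uniform on $V_t$. Independently, let each coordinate of $e$ be uniform on $\F$ with probability $\delta$, and zero otherwise. Let $\mu_t$ be the law of $o+e$, and let $q_{z,t}$ be the law of $z+o+e$. Then $\ell(x_{z,t},q_{z,t})\le5\delta$.

By the claim, $\mu_t$ and $\mu_0$ have the same Fourier coefficient at every character of $V$ that involves fewer than $K$ coordinates. At every other character, the noise $e$ makes both coefficients at most $(1-\delta)^K$ in modulus. By Parseval's identity, every $u:V\to[-1,1]$ satisfies
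\begin{equation}\label{eq:parseval}
\frac1{|V|}\sum\nolimits_z\bigl|\E_{q_{z,t}}u-\E_{q_{z,0}}u\bigr|\le2(1-\delta)^K .
\end{equation}

\emph{Matching the moments.} Let $G$ be the span of the constant function and the coordinates of $z\mapsto g(x_{z,0})$, with the supremum norm. Apply~\eqref{eq:parseval} to an Auerbach basis of $G$. We find $z$ such that the norms of the functionals $u\mapsto\E_{q_{z,t}}u-\E_{q_{z,0}}u$ on $G$ sum over $t$ to at most
\[
\zeta:=2P(r+1)(1-\delta)^K .
\]
Since $r\le\Lambda(n)$, we have $\zeta\to0$. By the Hahn--Banach theorem, these functionals are represented by signed measures $\omega_t$ on $V$ with $\sum_t\|\omega_t\|_1\le\zeta$. Each $\omega_t$ has total mass zero. Put
\[
\omega:=\sum\nolimits_t|\omega_t|,\qquad q_t:=\frac{q_{z,t}-\omega_t+\omega}{1+\|\omega\|_1}.
\]
The $q_t$ are probability distributions, they all give $g$ the same mean, and $\ell(x_{z,t},q_t)\le5\delta+\zeta$.

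\emph{Conclusion.} The excess surrogate risk is the same function of the scores for all $q_t$, so they share a limit prediction $\hat c$. By Lemma~\ref{lem:list}, the similarity of $\hat c$ and $x_{z,t}$ is at most $\sqrt{6\delta}$ for some $t$. For this $t$, the triangle inequality gives
\[
\ell^*(q_t)\le5\delta+\zeta,\qquad\ell_\Phi(q_t)\ge1-\sqrt{6\delta}-5\delta-\zeta .
\]
Taking $\delta$ small proves the first statement.

For the second, apply Lemma~\ref{lem:alphabet} with $\lambda=1/4$, so that $\sigma$ is an absolute constant, and then apply Lemma~\ref{lem:binary}. The bound $\ell(x_{z,t},q_t)\le5\delta+\zeta$ still holds. For $\delta\le1/16$, the words $x_{z,t}$ are at pairwise distance at least $n'=\lfloor n/(\sigma+6)\rfloor$. So $\hat c$ is at distance at least $n'/2$ from one of them. For that $t$, with $\delta$ small and $n$ large, we have $\ell^*(q_t)\le\eps$ and $\ell_\Phi(q_t)\ge1/(3(\sigma+6))$. \qed

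\end{document}
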